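# The Price of Measuring the Delay Cost in Energy Harvesting Mobile Edge Computing: A $T^{3/5}$ Regret Law for Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge system that runs on renewable energy must learn how much of its battery to spend on computing. The post-decision state (PDS) algorithm of Xu, Chen and Ren updates all battery levels and all power demands from one observation, which requires the delay cost to be a known function. We determine what is achievable when the cost is only known to be convex and Lipschitz, and is measured with unit Gaussian noise at the power actually used. Energy is continuous, there are $S$ exogenous states, the battery holds $B$ slots of peak energy flow, and the horizon $T$ is at least a constant times $SB^2$. We prove that every algorithm has worst-case regret $\Omega(S^{2/5}T^{3/5}B^{-1/5})$ against the optimal time-average cost, even if the inputs are i.i.d. with a known law. A finite battery thus rules out the $\sqrt T$ rate of convex bandit optimization. An optimistic PDS algorithm attains the bound up to a factor $\log^6T$ for unknown i.i.d. inputs. It also does so for unknown Markov inputs with a known, fixed one-step mixing bound, once $T\ge S^6B^2$. We make no claim about its running time.

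## I. Introduction

Edge servers reduce latency by processing workloads close to mobile users. When they run on solar or wind power, energy spent in one time slot is missing in later ones. Offloading and autoscaling must then be planned over time, usually without knowing the statistics of demand and supply.

Xu, Chen and Ren [1] cast this task as a Markov decision process (MDP) and solve it by PDS learning. Their method owes its speed to batch updates: after each slot it refreshes its estimates for power demands that were not chosen and for battery levels that were not visited. This is possible because the delay of every action is given by a formula. Their model, however, also admits metrics such as tail latency, which often have to be measured. A measurement concerns only the power that was used.

One may hope that convexity, the hypothesis of their structural theorem, repairs this loss. If energy had a fixed price, the problem would split into $S$ one-dimensional convex bandit problems, with total regret $\tilde O(\sqrt{ST})$ [2]. In this paper, we show that a battery changes the exponent. The marginal value of energy moves with the battery level, and random harvests keep that level moving. The system must therefore learn the slope of its cost curve over a range of powers. Our contributions are the following.

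- **A lower bound for all algorithms.** For convex Lipschitz costs, continuous energy, Gaussian measurements and $T\ge C_0SB^2$, the worst-case regret is $\Omega(S^{2/5}T^{3/5}B^{-1/5})$ (Theorem 1). This holds even with one exogenous state and a known harvest law. With a known cost, regret of order $\sqrt T$ is achievable for fixed $S$ and $B$. No extension of the batch update can keep that rate.
- **A matching algorithm.** An optimistic PDS algorithm attains the bound up to logarithms when the inputs are i.i.d. (Theorem 2). Unknown, uniformly mixing Markov inputs add $O(S\sqrt T)$.
- **The role of the battery.** The factor $B^{-1/5}$ comes from energy conservation. A learner with small regret mostly uses powers that are nearly optimal for one common energy price, so only a small part of each curve must be learned accurately.

Section II reviews earlier work, and Sections III and IV set up the problem. Section V proves the lower bound. Sections VI and VII present and analyze the algorithm, and Section VIII concludes.

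## II. Related Work

Batch updates of post-decision states were introduced as virtual experience by Mastronarde and van der Schaar [3]. For MDPs with exogenous inputs and known rewards, square-root regret is attainable [4], even without exploration [5]. Liang et al. [5] also show that pure exploitation can incur linear regret when rewards are unknown. In energy harvesting communications, regret bounds are known for finitely many power levels [6]. Yu and Neely [7] learn from a system state revealed after each slot, and Asgari and Neely [8] compete with fixed policy classes on adversarial inputs.

The closest results on measured convex costs are those of Agarwal et al. [2] for convex bandits and of Agrawal and Jia [9] for base-stock inventory control. Both obtain $\tilde O(\sqrt T)$ regret, and in both the learner needs to locate only one minimizer. The exponent $3/5$ is known for twice differentiable but *non-concave* revenue curves [10], and it reflects the $n^{-2/5}$ error rate of convex regression [11]. To our knowledge, neither a lower bound above $\sqrt T$ nor the dependence on capacity was known for convex battery control.

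Several of our tools are standard. The lower bound uses Assouad's method [12] and a coupling estimate for gradients. The algorithm combines optimism [13] with residual tests on intervals, as in shape-restricted confidence bands [14]. The $O(1/B)$ loss due to a finite battery, used in Lemma 5, is familiar from Lyapunov optimization [7], [15]. Lemma 7 plays the role of an eluder dimension bound [16].

## III. System Model

### A. Workload and energy model

The exogenous state $x_t$ collects the workload, environment and congestion states of [1], and takes $S$ values. Given $x_t$, the next state $x_{t+1}\sim P(\cdot|x_t)$ and the harvest $g_t\sim P_g(\cdot|x_t)$ are independent of each other and of the past. Energy is scaled so that $g_t\in[0,1]$. We assume that, for a known $\kappa\in(0,1]$,

$$\mathrm{TV}\big(P(\cdot|x),P(\cdot|\tilde x)\big)\le1-\kappa\quad\text{for all }x,\tilde x,\tag{1}$$

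where TV is total variation distance. The case $\kappa=1$ is that of i.i.d. inputs. The stationary law of the chain is $\pi$.

### B. Battery model

The battery level is $b_t\in[0,B]$, where $B\ge1$. After seeing $(x_t,b_t)$, the system draws $a_t\in[0,\min\{b_t,1\}]$. The post-decision level is $y_t=b_t-a_t$, and $b_{t+1}=\min\{y_t+g_t,B\}$.

### C. Cost model

As in [1], offloading and autoscaling are optimized for the chosen power, which leaves a cost $c(x,a)$. We call $c$ *admissible* if each $c(x,\cdot):[0,1]\to[0,1]$ is convex and 1-Lipschitz.

A base station load can be included in $c$ if the backup supply covers its shortfall at a linear price. We do not model the all-or-nothing backup rule of [1], which is not convex.

### D. Measurement model

At the end of the slot, the system observes $g_t$ and $z_t=c(x_t,a_t)+\zeta_t$. The $\zeta_t$ are independent standard Gaussian variables, and $c$ is unknown.

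## IV. Problem Formulation

We use the time-average cost, which is the run-time metric reported in [1]. Throughout, $C$ denotes a constant that depends at most on $\kappa$.

**Value functions.** The normal value function $W$ and the post-decision value function $V$ solve

$$W(x,b)=\min_a\{c(x,a)+V(x,b-a)\},\qquad J+V(x,y)=\mathbb E\big[W(x',\min\{y+g,B\})\mid x\big],\tag{2}$$

where $J$ is a scalar.

**Lemma 1.** *Equation (2) has a solution in which $V$ and $W$ are convex, non-increasing and 1-Lipschitz in the battery level, and vary by at most $1+2/\kappa$ with $x$. The smallest minimizer $a^*(x,b)$ and the remainder $b-a^*(x,b)$ are both non-decreasing in $b$.*

*Proof.* The minimum in (2) is an infimal convolution. It allocates energy to the slopes of $c(x,\cdot)$ and $V(x,\cdot)$ in increasing order. This proves the last claim for any two convex functions. It also shows that $W$ is convex, non-increasing and 1-Lipschitz whenever $V$ is. Clipping at $B$ and averaging preserve these properties.

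If $V$ varies by at most $2/\kappa$ with $x$, then $W$ varies by at most $1+2/\kappa$. The expectation in (2) then varies by at most $1+(1-\kappa)(1+2/\kappa)\le2/\kappa$. Hence the discounted value functions have all the stated properties, uniformly in the discount factor. Subtract their value at one state, let the discount factor tend to one, and apply the Arzelà–Ascoli theorem. ∎

**Regret.** Define the gap $\Gamma(x,b,a)=c(x,a)+V(x,b-a)-W(x,b)\ge0$, and write $\Gamma_t=\Gamma(x_t,b_t,a_t)$. The regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}c(x_t,a_t)-TJ.$$

Telescoping (2) gives

$$\Big|\mathrm{Reg}(T)-\mathbb E\sum_{t\le T}\Gamma_t\Big|\le B+1+2/\kappa.\tag{3}$$

In particular, $J$ is the optimal time-average cost.

**Rate.** We assume $T\ge\max\{2,SB^2\}$ and put

$$k_0=\Big(\frac T{SB^2}\Big)^{1/5}\ge1,\qquad \mathcal R=\frac{S^{2/5}T^{3/5}}{B^{1/5}}=\sqrt{Sk_0T}=\frac T{Bk_0^2}=SBk_0^3.\tag{4}$$

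The form $\sqrt{Sk_0T}$ says that each convex curve will be as hard to learn as $k_0$ unrelated power levels.

## V. A Lower Bound on the Regret

### A. The hard instances

Let $x_t$ be i.i.d. uniform and let $g_t$ be uniform on $[0,1]$. Put $\xi_t=g_t-\frac12$. Then $V$ does not depend on $x$, and we call $p=-V'$ the *price of energy*. With $\bar W(b)=\mathbb E_xW(x,\min\{b,B\})$, equation (2) gives

$$V'(y)=\bar W(y+1)-\bar W(y),\qquad 0\le V''\le1.\tag{5}$$

Second derivatives are understood almost everywhere. For any $F$ with Lipschitz derivative,

$$\mathbb EF(y+\xi)-F(y)=\int_{-1/2}^{1/2}\tfrac12\big(\tfrac12-|u|\big)^2F''(y+u)\,du.\tag{6}$$

The weight in (6) is at most $1/8$ and integrates to $1/24$.

Fix a $C^2$ function $\chi$ supported on $[-2,2]$, with $|\chi|,|\chi'|,|\chi''|\le1/16$ and with constant slope $\eta>0$ on $[-1,1]$. We choose absolute constants in this order: $\nu\le1/10$ small, $\gamma$ small, $K_0$ large, and $B_0$ large. Until the end of the proof of Theorem 1, assume $B\ge B_0$. Set

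$$w=\gamma/B,\qquad K=\lceil K_0k_0\rceil,\qquad s=w/K,\qquad\varepsilon=s^2/w=w/K^2.$$

The *window* is $[\frac12-w,\frac12+w]$. Let $\bar c(a)$ equal $\frac12-a$ to its left, $(\frac12+w-a)^2/(4w)$ inside it, and $0$ to its right. Put $m_i=\frac12+is$ for integers $|i|\le K-2$. For signs $\sigma_{x,i}\in\{\pm1\}$, define

$$c_\sigma(x,a)=\bar c(a)+\varepsilon\sum_i\sigma_{x,i}\,\chi\Big(\frac{a-m_i}s\Big).$$

Each $a$ lies in the interior of at most four of the supports. Therefore $c_\sigma''\in[\frac1{4w},\frac3{4w}]$ on the window. So $c_\sigma$ is admissible and non-increasing, and

$$0\le c_\sigma-c_0\le w,\qquad\text{where } c_0(a)=(\tfrac12-a)^+.$$

Also $c_\sigma\le w$ on the window. We even let the learner draw any $a\le b$, with $c_\sigma=0$ for $a>1$. This does not change (2).

Up to known additive constants, these costs arise from a jointly convex local delay, as assumed in [1]. Take workloads $\lambda=x\in\{1,\dots,S\}$, congestion $h=2S$, and local delay $\max_{x'}\{c_\sigma(x',a)+2x'\mu-x'^2\}$ at power $a$ and local load $\mu$. Then $\mu=\lambda$ is optimal, and the delay is $c_\sigma(x,a)+x^2$.

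### B. Structure of the optimal policy

We first show that the price of energy is stable under changes of the cost.

**Lemma 2.** *For the inputs above, if two admissible costs differ by at most $\varepsilon_0$, their prices differ by at most $26B\varepsilon_0$.*

*Proof.* Mark the second instance with a tilde. Let $U=V-\tilde V$ and $\omega(r)=\max_{|y-y'|\le r}|U(y)-U(y')|$.

For $\theta\in[0,1]$, let $y_\theta(x,b)$ be the remainder when the minimization in (2) uses $\tilde c+\theta(c-\tilde c)$ and $\tilde V+\theta U$. By the proof of Lemma 1, $y_\theta$ is 1-Lipschitz in $b$. The minimum is concave in $\theta$, and the envelope theorem shows that $(W-\tilde W)(x,b)$ is within $\varepsilon_0$ of $\int_0^1U(y_\theta(x,b))\,d\theta$. Thus $W-\tilde W$ changes by at most $\omega(r)+2\varepsilon_0$ over a distance $r$. By (5),

$$|U'|\le\omega(1)+2\varepsilon_0.\tag{7}$$

We claim that for $r=\frac12,1,\frac32,\dots$,

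$$\omega(r)\le\tfrac12\omega(r-\tfrac12)+\tfrac12\omega(r+\tfrac12)+2\varepsilon_0.$$

For $r=\frac12$ this follows from (7). For $r\ge1$, take $|y-y'|\le r$ and couple the harvests in (2) by $g'=g+\frac12\bmod1$. The distance between $y+g$ and $y'+g'$ is at most $r-\frac12$ with probability $\frac12$, and at most $r+\frac12$ otherwise. This proves the claim.

Each increment of $\omega$ on the half-integer grid therefore exceeds the next by at most $4\varepsilon_0$. Since $\omega$ is constant beyond $B$, we get $\omega(1)\le8\lceil2B\rceil\varepsilon_0\le24B\varepsilon_0$. Now apply (7). ∎

Let $\mathcal M=[\nu B,(1-\nu)B]$. The next lemma shows that at every level in $\mathcal M$ the optimal power depends on one of the signs, and that each sign serves only a short range of levels.

**Lemma 3.** *For every $\sigma$, the following hold.*

*(a) $|p_\sigma(y)-(1-y/B)|\le\nu/4$ on $[0,B]$.*

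*(b) For each $x$ and $b\in\mathcal M$ there is an $i$ with $|a^*_\sigma(x,b)-m_i|\le s/2$. Take the smallest such $i$, and call $(x,i)$ the active index. The levels at which a given index is active lie in a subinterval of $\mathcal M$ of length at most $4B/K$.*

*(c) Let $\sigma'$ be $\sigma$ with the active sign reversed. Then $|a^*_{\sigma'}(x,b)-m_i|\le3s/2$, and every feasible $a$ satisfies*

$$\Gamma_\sigma(x,b,a)+\Gamma_{\sigma'}(x,b,a)\ge\eta^2\varepsilon/32.$$

*Proof.* (a) For the cost $c_0$, drawing $\min\{b,\frac12\}$ is optimal, because prices lie in $[0,1]$. Differentiating (2) gives $p_0(y)=\mathbb E\,p_0(y+\xi)$, where on the right $p_0$ is read as $1$ below $0$ and as $0$ from $B-\frac12$ on. So $p_0(y)$ is the probability that the walk with steps $\xi$, started at $y$, first steps outside $[0,B-\frac12)$ at the bottom.

The walk stops within $\frac12$ of $0$ or of $B$. Optional stopping gives $|p_0(y)-(1-y/B)|\le1/(2B)$. By Lemma 2, $|p_\sigma-p_0|\le26\gamma$, and (a) follows.

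(b) Let $b$ be within distance 2 of $\mathcal M$, and put $Q(a)=c_\sigma(x,a)+V(b-a)$. By (a), $Q'\le-\nu/2$ at the left end of the window and $Q'\ge\nu/2$ at the right end. On the window,

$$1/(4w)\le Q''\le1/w.\tag{8}$$

Hence $a^*$ lies in the window, at distance at least $\nu w/2\ge3s$ from its ends. This gives the index $i$.

Next we bound $V''$ from below. Let $\Delta(y)=\mathbb EV(y+\xi)-V(y)$, and let $y$ be within distance 1 of $\mathcal M$. The optimal action at $y+g$ lies in the window, so (2) gives $|J-\Delta(y)|\le2w$. By (6) and (a), the average of $\Delta$ over $[B/4,3B/4]$ is at least $1/(30B)$. Thus $\Delta(y)\ge1/(30B)-4w$.

At the levels $y$ and $y+1$, the derivative of $W(x,\cdot)$ equals $V'$ at the optimal remainder. By (5) and (6),

$$V''(y)\ge V'(y+\tfrac12-w)-V'(y-\tfrac12+w)\ge8(\Delta(y)-w)\ge\frac1{5B}.$$

Now let the same index be active at $b<b'$, with optimal actions $a\le a'\le a+s$ and remainders $y\le y'$. The first-order conditions give

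$$\frac{y'-y}{5B}\le V'(y')-V'(y)=c_\sigma'(x,a')-c_\sigma'(x,a)\le\frac{3s}{4w}=\frac3{4K}.$$

Hence $b'-b\le s+15B/(4K)\le4B/K$.

(c) Reversing the active sign changes the slope of the cost at $a^*_\sigma$ by $2\eta/K$. By Lemma 2, it changes the price by at most $26B\varepsilon=26\gamma/K^2\le\eta/K$. So $|Q'_{\sigma'}(a^*_\sigma)|\in[\eta/K,3\eta/K]$, and (8) yields

$$\eta s\le|a^*_\sigma-a^*_{\sigma'}|\le12\eta s\le s.$$

Any $a$ is at distance at least $\eta s/2$ from one of the two minimizers. By (8) and convexity, the corresponding gap is at least $(\eta s/2)^2/(8w)=\eta^2\varepsilon/32$. ∎

### C. Battery state distribution

A learner might try to hold the battery at levels whose signs it already knows. We show that it cannot do so cheaply.

Let $\tau$ be the last $t\le T$ with $\sum_{r<t}\Gamma_r\le T/B$. Put $n=T/(SK)$, which is at least 1 by the choice of $B_0$. Write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

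**Lemma 4.** *There are constants $C_1,C_2$, independent of $\nu,\gamma,K_0,B_0$, such that the following hold for every learner and every $\sigma$.*

*(a) If $I\subseteq[0,B]$ is an interval of length at most 1, the number $N(I)$ of slots $t\le\tau$ with $b_t\in I$ satisfies $\|N(I)\|_2\le C_1T/B$.*

*(b) The number $N_j$ of slots $t\le\tau$ in which index $j$ is active satisfies $\|N_j\|_2\le C_2n$.*

*Proof.* (a) Suppose first that $I$ meets $[0,B/2]$. Define $F$ on $\mathbb R$ through its derivative. This is zero up to $\inf I-1$, rises with slope 1 to the value 3, falls linearly to zero at $3B/4$, and is zero afterwards. Then $F''\ge-24/B$, and (6) gives

$$\mathbb EF(b+\xi)-F(b)\ge\tfrac1{24}\mathbf 1\{b\in I\}-1/B.\tag{9}$$

We claim that

$$F(b_{t+1})\ge F(b_t+\xi_t)-15(\Gamma_t+w).\tag{10}$$

Clipping at $B$ does not affect $F$, and for $a_t\le\frac12$ the claim holds by monotonicity. For $a_t>\frac12$, comparison with the action $\frac12$ gives

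$$\Gamma_t+w\ge\int_{b_t-a_t}^{b_t-1/2}p(y)\,dy.$$

By Lemma 3(a), $p\ge1/5$ below $3B/4$. So $F'(y+g_t)\le15p(y)$, and (10) follows.

If $I$ lies above $B/2$, reflect the construction about $B/2$. Now $F$ is non-increasing, so clipping and actions $a_t\ge\frac12$ only help. If $b_t<\frac12$, the two values of $F$ in (10) are equal. In the remaining case,

$$\Gamma_t+w\ge\int_{b_t-1/2}^{b_t-a_t}(1-p(y))\,dy,\qquad |F'(y+g_t)|\le15(1-p(y)).$$

Thus (9) and (10) hold again.

Sum (9) and (10) over $t<\tau$. The event $\{t<\tau\}$ is determined before $g_t$, and the range of $F$ is at most $3B$. Hence

$$\tfrac1{24}(N(I)-1)\le3B+31T/B+|X|,$$

where $X$ is a sum of at most $T$ martingale differences bounded by 3. Both $B$ and $\sqrt T$ are at most $T/B$, so (a) follows.

(b) Let $j=(x,i)$, and split the interval of Lemma 3(b) into pieces $I$ of length at most 1. Given the history up to $a_{t-1}$, the probability that $x_t=x$ and $b_t\in I$ is at most $|I|/S$. If this probability is positive, then $b_t$ surely lies within distance 1 of $I$.

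By (a), the sum of these conditional probabilities over the pieces and over $2\le t\le\tau$ has norm at most

$$\frac{4B}{KS}\cdot\frac{3C_1T}B=12C_1n.$$

Apart from the first slot, $N_j$ is at most this sum plus a martingale of variance at most $12C_1n$. Since $n\ge1$, (b) follows. ∎

### D. The regret bound

**Theorem 1.** *There are absolute constants $C_0,c_1>0$ with the following property. Let $S\ge1$, $B\ge1$ and $T\ge C_0SB^2$. There is an i.i.d. input law such that every learner, even one that knows this law, has*

$$\mathrm{Reg}(T)\ge c_1\,S^{2/5}T^{3/5}B^{-1/5}$$

*for some admissible cost that is non-increasing in $a$.*

*Proof.* Draw $\sigma$ uniformly, and let $\bar\Gamma$ be the expectation of $\sum_t\Gamma_t$ under the joint law. We show that $\bar\Gamma=\Omega(\mathcal R)$. Since $T/B\ge\mathcal R$, we may assume $\bar\Gamma\le T/(8B)$.

*Most slots have an active index.* By Markov's inequality, $\tau=T$ with probability at least $7/8$. By Lemma 4(a), the expected number of slots $t\le\tau$ with $b_t\notin\mathcal M$ is at most $2(\nu B+1)C_1T/B$. This is at most $T/8$ by the choice of $\nu$ and $B_0$. So, in expectation, at least $3T/4$ slots $t\le\tau$ have an active index.

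*Most signs remain hidden.* Let $\mathcal L_t(\sigma)$ be the likelihood of the history up to and including $a_t$. Let $\sigma^j$ be $\sigma$ with sign $j$ reversed. Call $j$ *exposed* if $\mathcal L_t(\sigma^j)<\mathcal L_t(\sigma)/2$ for some $t\le T$. Under $\sigma$,

$$\log\frac{\mathcal L_t(\sigma^j)}{\mathcal L_t(\sigma)}=\sum_{r<t}\big(d_r\zeta_r-d_r^2/2\big),\qquad d_r=(c_{\sigma^j}-c_\sigma)(x_r,a_r).$$

Here $|d_r|\le\varepsilon$. Say that slot $r$ *probes* $j$ if $d_r\ne0$.

Let $L=\max\{4,384C_2^2\}$. A slot probes at most four indices, so at most $4SK/L$ indices are probed more than $Ln$ times. We have $n\varepsilon^2\le K_0^{-5}\le L^{-2}$ by the choice of $K_0$. Over the first $\lfloor Ln\rfloor$ probes of $j$, therefore, $\sum d_r^2\le1/L$. By Kolmogorov's maximal inequality, these probes expose $j$ with probability at most $4/L$.

There are fewer than $2SK$ indices, so $\sum_j\Pr(j\text{ exposed})\le12SK/L$. Lemma 4(b) and the Cauchy–Schwarz inequality give

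$$\sum_j\mathbb E\big[N_j\mathbf 1\{j\text{ exposed}\}\big]\le C_2n\sqrt{2SK\cdot12SK/L}\le T/4.$$

Call slot $t$ *uncertain* if it has an active index $j$ with $\mathcal L_t(\sigma^j)\ge\mathcal L_t(\sigma)/2$. The expected number of uncertain slots is thus at least $T/2$.

*Uncertain slots are costly.* Fix $t$ and the history up to $a_t$. Let $\sum'$ run over the $\sigma$ for which $t$ is uncertain, and let $\sigma'$ denote $\sigma$ with the active sign reversed. By the first part of Lemma 3(c), each $\sigma'$ arises from at most four $\sigma$. By its second part,

$$\frac{\eta^2\varepsilon}{32}\sum\nolimits'\mathcal L_t(\sigma)\le\sum\nolimits'\big[\mathcal L_t(\sigma)\Gamma_\sigma+2\mathcal L_t(\sigma')\Gamma_{\sigma'}\big]\le9\sum_\sigma\mathcal L_t(\sigma)\Gamma_\sigma,$$

where the gaps are evaluated at $(x_t,b_t,a_t)$. Integrating over histories and summing over $t$ gives $\bar\Gamma\ge\eta^2\varepsilon T/576$.

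Now $\varepsilon T=\gamma T/(BK^2)=\Omega(\mathcal R)$. Since $\mathcal R\ge C_0^{3/5}B$, the error in (3) is negligible for large $C_0$. Some $\sigma$ therefore has the claimed regret.

Finally, let $B<B_0$. Multiply all energies and costs in the instances of capacity $B_0$ by $B/B_0\ge1/B_0$. A learner for the scaled instances can be run on the original ones by adding noise to their measurements. The bound carries over with adjusted constants. ∎

## VI. Post-Decision State Based Learning from Measured Costs

The algorithm works in episodes. In each episode it adopts one cost function and follows the corresponding post-decision value function until the measurements show that the adopted cost was too low.

Let $\Lambda=100\log T$, and let $\bar a_t$ be $a_t$ rounded to the nearest multiple of $1/T$. A *test set* is specified by a state $x$, an interval $I$ and a range of consecutive slots. It consists of the slots $t$ in that range with $x_t=x$ and $\bar a_t\in I$. For a test set $A$ and a cost $f$, put

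$$D_f(A)=\sum_{t\in A}\big(z_t-f(x_t,\bar a_t)\big).$$

An episode proceeds as follows.

**Step 1:** If the number of elapsed slots is a power of two, re-estimate the input laws. Let $\hat P_g(\cdot|x)$ be the empirical harvest law in state $x$. Let $\hat P$ be a matrix satisfying (1) that is closest to the empirical transition matrix, in total variation weighted by the visit counts. If the inputs are known to be i.i.d., use the empirical law of $x$ in every row. Estimates without data are arbitrary, subject to (1), and laws that are known are used as they are.

**Step 2:** Let $\mathcal F$ be the set of admissible $f$ with $|D_f(A)|\le\sqrt{\Lambda|A|}$ for all test sets $A$ of past slots. Choose $f\in\mathcal F$ with the smallest optimal average cost under $(\hat P,\hat P_g)$. If $\mathcal F$ is empty, choose any admissible $f$.

**Step 3:** Solve (2) for $(f,\hat P,\hat P_g)$, and draw the minimizing power in each slot.

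**Step 4:** End the episode after slot $t$ if $t$ is a power of two, or if some test set $A$ within the episode has $D_f(A)>\sqrt{\Lambda|A|}+B$.

The margin $B$ in Step 4 pays for changing the value function.

## VII. Algorithm Analysis

### A. Energy balance

For $p\in[0,1]$, define

$$\psi(x,p)=\min_{a\in[0,1]}\{c(x,a)+pa\}-p\,\mathbb E[g|x],\qquad\varphi(p)=\sum_x\pi(x)\psi(x,p).$$

Let $p^*$ maximize $\varphi$, and let

$$G(x,a)=c(x,a)+p^*a-\min_{a'\in[0,1]}\{c(x,a')+p^*a'\}\ge0.$$

This is the loss of action $a$ if energy had the fixed price $p^*$.

**Lemma 5.** *Every learner satisfies $\mathbb E\sum_{t\le T}G(x_t,a_t)\le\mathrm{Reg}(T)+CT/B$.*

*Proof.* Energy conservation gives $\sum a_t\le B+\sum g_t$. Together with (1), this yields

$$\mathbb E\sum_tG(x_t,a_t)\le\mathrm{Reg}(T)+T(J-\varphi(p^*))+B+C.$$

Since $B\le T/B$, it remains to show that $J\le\varphi(p^*)+C/B$. For $B<2$ this is immediate.

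For $B\ge2$, let $q(b)=\min\{1,(B-b)^+/(B-1)\}$, and let $\Phi'=-q$. Consider the policy that draws the smallest minimizer of $c(x_t,a)+q_ta$, where $q_t=q(b_t)$. It is feasible, because it draws nothing when $b_t\le1$. Since $\Phi''\le2/B$ and $\Phi$ is constant above $B$,

$$\mathbb E\big[c(x_t,a_t)+\Phi(b_{t+1})-\Phi(b_t)\big]\le\mathbb E\,\psi(x_t,q_t)+1/B.$$

The function $\tilde\psi=\psi-\varphi$ has mean zero under $\pi$ and is 2-Lipschitz in the price. Write

$$\tilde\psi(x_t,q_t)=\tilde\psi(x_t,q_1)+\sum_{r=2}^t\big[\tilde\psi(x_t,q_r)-\tilde\psi(x_t,q_{r-1})\big].$$

Given the history at the start of slot $r$, the $r$-th term is a function of $x_t$ that has $\pi$-mean zero and is bounded by $4/B$. By (1), its expectation is at most $C(1-\kappa)^{t-r}/B$. Hence

$$\mathbb E\,\psi(x_t,q_t)\le\varphi(p^*)+C/B+C(1-\kappa)^{t-1}.$$

Averaging over time bounds the average cost of this policy, and therefore $J$. ∎

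We can thus afford an approximation of the cost that is coarse where $G$ is large.

**Lemma 6.** *For each $x$ and each integer $k\ge1$, the interval $[0,1]$ can be split into $O(k\log2B)$ intervals, called cells, on each of which the chord $\ell$ of $c(x,\cdot)$ satisfies*

$$0\le\ell(a)-c(x,a)\le3\,(G(x,a)+1/B)/k^2.$$

*Proof.* The function $G(x,\cdot)$ is convex and 2-Lipschitz, and it has the same chord errors as $c(x,\cdot)$. Cut at one of its minimizers, and wherever $G$ or $|G'|$ passes a value $2^i/B$ with $i\ge0$. This gives $O(\log2B)$ intervals.

On each of them $G$ is monotone, and both $G$ and $|G'|$ have supremum at most twice their infimum plus $1/B$. If the interval has length $d$, then

$$d\sup|G'|\le2(\sup G-\inf G)+1/B\le2\inf G+3/B.$$

Cut it further into at most $2k$ cells of length at most $d/k$, on each of which $G'$ varies by at most $\sup|G'|/k$. The chord error on a cell is at most the product of these two numbers. ∎

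### B. Errors of convex models

On a cell, the chord minus any adopted cost is concave. The next lemma shows that concave functions which nearly vanish on past points cannot often be positive at new ones.

**Lemma 7.** *Let at most $T$ points $\alpha_1,\alpha_2,\dots$ lie in a subinterval of $[0,1]$, and let them be grouped into consecutive batches. Each batch has a concave, 2-Lipschitz function $u\le1$ on that subinterval. Write $u_t$ for the function of the batch containing $t$. Suppose that, for some $\rho\ge1$, every batch satisfies*

$$\sum_{r\text{ in earlier batches}}|u(\alpha_r)|\le3\rho,\qquad\sum_{r\text{ in the batch}}u(\alpha_r)^+\le\rho.$$

*Then $\sum_tu_t(\alpha_t)^+\le C\rho\log^3T$.*

*Proof.* Fix a power of two $v\in[1/(2T),1]$, and call $t$ *marked* if $u_t(\alpha_t)\ge v$. It suffices to show that $O((\rho/v)\log^2T)$ indices are marked, and then to sum over $v$.

For marked $r\le t$, call $r$ *flat for $t$* if $|u_t(\alpha_r)|\le v/3$. By the hypotheses, at most $m=10\rho/v$ marked indices $r\le t$ are not flat for $t$.

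Consider the flat points on one side of $\alpha_t$. Their drops $u_t(\alpha_t)-u_t(\alpha_r)$ are at least $2v/3$ and agree within a factor 2. By concavity, the drop divided by the distance to $\alpha_t$ is non-decreasing in that distance. The distances therefore agree within a factor 2, and they are at least $v/3$.

So there are powers of two $d_-,d_+\in[v/6,1]$ such that the flat points on the left have distances in $[d_-,4d_-)$, and those on the right have distances in $[d_+,4d_+)$. Label $t$ with $(d_-,d_+)$. There are $O(\log^2T)$ labels.

Take any nonempty set $A$ of marked indices with the same label, and consider its last index. The members of $A$ that are flat for it lie in three half-open intervals of length $d_-$ on its left and three of length $d_+$ on its right. One of these intervals contains at least $(|A|-m)/6$ members.

Suppose this subset is on the left, the other case being symmetric. Its points have diameter less than $d_-$. Repeat the argument on this subset. Now no flat member can be on the left of the last one, so the next subset also has diameter less than $d_+$. That subset has no member that is flat for its last index, so its size is at most $m$. Hence $|A|\le m+6(m+6m)=43m$. ∎

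### C. Regret of the algorithm

**Theorem 2.** *Let $c$ be admissible, let (1) hold, and let $T\ge\max\{2,SB^2\}$. The algorithm of Section VI satisfies*

$$\mathrm{Reg}(T)\le C\big(S^{2/5}T^{3/5}B^{-1/5}\log^6T+S\sqrt T\big),$$

*where $C$ depends only on $\kappa$. The term $S\sqrt T$ can be dropped if the inputs are known to be i.i.d., if their laws are known, or if $T\ge S^6B^2$.*

*Proof.* We may assume $\mathrm{Reg}(T)\ge0$. Let $\mathcal E$ be the event that $|D_c(A)|\le\sqrt{\Lambda|A|}$ for all test sets. For a fixed state, interval and first slot, membership of slot $t$ is decided before $\zeta_t$ is drawn. Rounding contributes at most $|A|/T$. A Gaussian tail bound and a union bound over the state, the at most $(T+1)^2$ grid intervals, the first slot and the size give $\Pr(\mathcal E)\ge1-1/T$. On $\mathcal E$, the true cost always belongs to $\mathcal F$.

*Input laws.* Let $e_t(x)$ be the total variation error of $\hat P(\cdot|x)$ in slot $t$, plus the $L^1$ error of the distribution function of $\hat P_g(\cdot|x)$. Put $\bar e_t=\sum_x\pi(x)e_t(x)$.

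Suppose the estimates use $N$ slots, with visit counts $N_x$ and transition counts $N_{xx'}$. The martingale $N_{xx'}-N_xP(x'|x)$ has variance at most $P(x'|x)\,\mathbb EN_x$. The analogous martingale for an event $\{g\le u\}$ has variance at most $\mathbb EN_x$. The projection in Step 1 at most doubles the weighted error. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_xN_xe_t(x)\le CS\sqrt N.$$

By (1), $\mathbb E|N_x/N-\pi(x)|\le C/\sqrt N$, so $\mathbb E\bar e_t\le CS/\sqrt N$. For i.i.d. inputs, the empirical law of $x$ has expected $\ell^1$ error at most $C\sqrt{S/N}$, and the same argument gives $\mathbb E\bar e_t\le C\sqrt{S/N}$.

Between two re-estimations, (1) shows that the expected sums of $e_t(x_t)$ and $\bar e_t$ differ by at most $C$. Hence

$$\mathrm{Est}:=\mathbb E\sum_t\big(e_t(x_t)+\bar e_t\big)\le CS\sqrt T.$$

This improves to $C\sqrt{ST}$ for i.i.d. inputs and to zero for known laws.

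*Reduction to cost errors.* Let $f_t$ be the cost adopted in slot $t$, with solution $\hat J_t,\hat W_t$ of (2). By Lemma 1, replacing the estimated laws by the true ones changes the expectation in (2) by at most $Ce_t(x)$. Therefore

$$\mathbb Ef_t(x_t,a_t)\le\mathbb E\big[\hat J_t+\hat W_t(x_t,b_t)-\hat W_t(x_{t+1},b_{t+1})+Ce_t(x_t)\big].$$

The terms in $\hat W_t$ telescope to at most $CB$ per episode.

Apply the same comparison to the solution for $(c,\hat P,\hat P_g)$, and average along the true optimal policy. This shows that the optimal average cost of that model is at most $J+C\bar e_t$. On $\mathcal E$, Step 2 thus ensures $\hat J_t\le J+C\bar e_t$.

Let $Z=\sum_t(c-f_t)^+(x_t,\bar a_t)$. On $\mathcal E$, each episode ended by a failed test contributes more than $B$ to $Z$. So there are at most $Z/B+\log_2T+2$ episodes. The complement of $\mathcal E$ contributes $O(B)$ in expectation, and we obtain

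$$\mathrm{Reg}(T)\le C\big(\mathbb EZ+B\log T+\mathrm{Est}\big).\tag{11}$$

*Cost errors.* Fix $k$, a state $x$ and a cell from Lemma 6. Consider the slots with $x_t=x$ and $\bar a_t$ in the cell. Let $N$ now be their number, let $E$ be the sum of the chord errors at these points, and put

$$\rho=2\sqrt{\Lambda N}+E+B+1.$$

On $\mathcal E$, Lemma 7 applies to these points, with episodes as batches and $u=\ell-f(x,\cdot)$. Indeed, Step 2 bounds by $\rho$ the absolute value of the sum of $u$ over past points in any interval. The sign of $u$ splits the cell into at most three intervals, which gives the first hypothesis. For the second, the set $\{u>0\}$ is an interval, no test in Step 4 fails before the last slot of the episode, and that slot adds at most 1.

Since $c-f\le u$, the cell contributes at most $C\rho\log^3T$ to $Z$. There are $O(Sk\log T)$ cells in all. By Lemmas 5 and 6, the sum of their terms $E$ has expectation at most $Ck^{-2}(\mathrm{Reg}(T)+T/B)$. Summing over cells and using (11),

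$$\mathrm{Reg}(T)\le C\big(\sqrt{SkT}+SkB\big)\log^4T+\frac{C\log^3T}{k^2}\Big(\mathrm{Reg}(T)+\frac TB\Big)+C\,\mathrm{Est}.$$

Take $k=\lceil C'k_0\log^2T\rceil$, with $C'$ so large that the coefficient of $\mathrm{Reg}(T)$ on the right is at most $1/(2k_0^2)$. Rearranging and using (4) gives

$$\mathrm{Reg}(T)\le C(\mathcal R\log^6T+\mathrm{Est}).$$

Finally, $\sqrt{ST}\le\mathcal R$ for $T\ge SB^2$, and $S\sqrt T\le\mathcal R$ for $T\ge S^6B^2$. ∎

If the cost is known, as the delay cost is in [1], one can set $f=c$ and omit the tests. Then $Z=0$, and (11) gives regret $O(\sqrt{ST}+B\log T)$ for i.i.d. inputs. By Theorem 1, having to measure the cost multiplies the leading term $\sqrt{ST}$ by at least a constant times $(T/(SB^2))^{1/10}$ in the worst case.

## VIII. Conclusion

We examined how far learning in energy harvesting edge computing can go without a formula for the cost. For convex Lipschitz costs, continuous energy, Gaussian measurements and i.i.d. inputs, the minimax regret is $\tilde\Theta(S^{2/5}T^{3/5}B^{-1/5})$ once $T\ge C_0SB^2$. The same holds for Markov inputs satisfying (1) when also $T\ge S^6B^2$. Convexity therefore cannot replace the knowledge that the batch update relies on, and a larger battery reduces the regret only by the fifth root of its capacity. It remains open to find an efficient algorithm with this rate, to settle the dependence on $S$ for Markov inputs at shorter horizons, and to extend the upper bound to all-or-nothing backup power.

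## References

[1] J. Xu, L. Chen and S. Ren, "Online learning for offloading and autoscaling in energy harvesting mobile edge computing," arXiv:1703.06060, 2017.

[2] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade and A. Rakhlin, "Stochastic convex optimization with bandit feedback," *SIAM J. Optim.*, 2013.

[3] N. Mastronarde and M. van der Schaar, "Fast reinforcement learning for energy-efficient wireless communications," arXiv:1009.5773, 2010.

[4] J. Wan, S. R. Sinclair, D. Shah and M. J. Wainwright, "Exploiting exogenous structure for sample-efficient reinforcement learning," arXiv:2409.14557, 2024.

[5] H. Liang, J. Cheng, S. R. Sinclair and Y. Du, "Is pure exploitation sufficient in exogenous MDPs with linear function approximation?" arXiv:2601.20694, 2026.

[6] P. Sakulkar and B. Krishnamachari, "Online learning schemes for power allocation in energy harvesting communications," *IEEE Trans. Inf. Theory*, 2018.

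[7] H. Yu and M. J. Neely, "Learning-aided optimization for energy-harvesting devices with outdated state information," *IEEE/ACM Trans. Netw.*, 2019.

[8] K. Asgari and M. J. Neely, "Optimal regret for online storage control via cumulative policies," arXiv:2609.21262, 2026.

[9] S. Agrawal and R. Jia, "Learning in structured MDPs with convex cost functions: Improved regret bounds for inventory management," *Oper. Res.*, 2022.

[10] Y. Wang, B. Chen and D. Simchi-Levi, "Multimodal dynamic pricing," *Manage. Sci.*, 2021.

[11] A. Guntuboyina and B. Sen, "Global risk bounds and adaptation in univariate convex regression," *Probab. Theory Relat. Fields*, 2015.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] T. Jaksch, R. Ortner and P. Auer, "Near-optimal regret bounds for reinforcement learning," *J. Mach. Learn. Res.*, 2010.

[14] L. Dümbgen, "Optimal confidence bands for shape-restricted curves," *Bernoulli*, 2003.

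[15] L. Huang and M. J. Neely, "Utility optimal scheduling in energy-harvesting networks," *IEEE/ACM Trans. Netw.*, 2013.

[16] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Proc. NIPS*, 2013.
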